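# Momentum in an Unknown Metric: Asymptotic Optimality of Triple Momentum and the Price of Affine Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method is affine invariant, and momentum methods are accelerated. We determine how far one method can have both properties. We consider $C^2$ functions with condition number $\kappa$ in a norm that is not given to the method. Each query may return all derivatives, and no bound on third derivatives is assumed.

Without a bound on the dimension, reaching relative error $\epsilon$ takes $(1+o(1))\frac{\kappa}{2}\log\frac1\epsilon$ queries as $\kappa\to\infty$ and $\log(1/\epsilon)/\log\kappa\to\infty$. This complexity is attained by the triple momentum method preconditioned with a single Hessian. The lower bound covers randomized methods and holds even when the unknown norm is Euclidean.

For an unknown Euclidean norm in dimension $d$, we give an affine-invariant method that learns the metric. With $m=\lceil\log_2(1/\epsilon)\rceil$ and $\epsilon\le1/\kappa$, the better of the two methods needs $O(\min\{\kappa m,\sqrt{\kappa m(m+d\log\kappa)}\})$ queries. We prove that this is optimal among deterministic methods up to a factor $O(\log\kappa)$, provided $\kappa$ is large, $d\ge\kappa^2$, and $\epsilon\le\kappa^{-C}$ for an absolute constant $C$.

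## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x)$$
for a smooth, strongly convex $f$ with minimizer $x^*$ and optimal value $f^*$. Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions in the standard Euclidean norm, and let $\kappa=L/\mu$. On this class, Nesterov's method needs $O(\sqrt\kappa\log(1/\epsilon))$ gradients. The Triple Momentum (TM) method has the best possible linear rate among deterministic first-order methods (Van Scoy et al., 2018; Drori and Taylor, 2022).

Maskan et al. (2025) obtain both methods from a single high-resolution ODE, whose discretization they call GM2. Sharp rates for members of this family have since been found (Pokutta and Stellato, 2026; Pasechnyuk-Vilensky and Takáč, 2026). Maskan et al. leave two directions open: moving beyond Euclidean geometry, and recovering the rate of TM. The two meet when the geometry is not supplied to the method.

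Existing non-Euclidean acceleration results assume that it is supplied, as a norm, a feasible set or a regularizer (Nesterov, 2005; d'Aspremont et al., 2018; Cohen et al., 2021; Diakonikolas and Guzmán, 2021). Newton's method instead reads its geometry from $f$. This leads to two classes of $C^2$ functions with positive definite Hessians:
$$
\begin{aligned}
\mathcal E_\kappa&=\{f:\ \text{for some }A\succ0,\ \ A\preceq\nabla^2f(x)\preceq\kappa A\ \text{ for all }x\},\\
\mathcal S_\kappa&=\{f:\ \nabla^2f(x)\preceq\kappa\nabla^2f(y)\ \text{ for all }x,y\}.
\end{aligned}
$$
The first consists of the functions with condition number at most $\kappa$ in some Euclidean norm. The second contains the first and consists of the functions with condition number at most $\kappa$ in some norm, namely $\|v\|^2=\sup_xv^\top\nabla^2f(x)v$.

Functions in $\mathcal S_\kappa$ are said to have stable Hessians. Damped Newton needs $O(\kappa^2\log(1/\epsilon))$ steps on this class (Karimireddy et al., 2018). Nesterov's method with a frozen Hessian reduces the dependence on $\kappa$ to $\tilde O(\kappa)$ (Carmon et al., 2020b). To our knowledge, the best previous lower bound is the one of order $\sqrt\kappa$ inherited from $\mathcal F_{\mu,L}$ (Arjevani and Shamir, 2017).

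Two questions follow. Can a method that sees Hessians find the right metric and reach the $\sqrt\kappa$ rate? If the dimension is bounded, how long does finding the metric take?

Our main contribution answers the first question negatively in the dimension-free setting and identifies the leading constant (Section 2). The TM member of GM2, run in the metric of the *first* Hessian, is asymptotically optimal on both classes. Further Hessians, higher derivatives and randomization improve only lower-order terms.

Our second contribution answers the second question for $\mathcal E_\kappa$ and deterministic methods, when $\kappa$ is large and $d\ge\kappa^2$ (Section 3). Up to factors of $\log\kappa$, the best value of $\log(1/\epsilon)$ after $N\gtrsim\kappa\log\kappa$ queries is
$$
\frac N\kappa\quad(N\le d),\qquad\quad \frac{N^2}{\kappa d}\quad(d\le N\le d\sqrt\kappa),\qquad\quad \frac N{\sqrt\kappa}\quad(N\ge d\sqrt\kappa).
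$$
Full acceleration therefore arrives only after about $d\sqrt\kappa$ queries.

**Model and notation.** A method is a measurable procedure that knows $\kappa$, $d$ and a starting point $x_0$. A query at $x$ returns the germ of $f$ at $x$, which includes all derivatives. This is the strongest local oracle in the sense of Guzmán and Nemirovski (2015). The *relative error* of an output $\hat x$ is $(f(\hat x)-f^*)/(f(x_0)-f^*)$.

We write $M[v]=v^\top Mv$ and use $|\cdot|$ for the Euclidean norm. The letters $c$, $C$ and $\kappa_0$ denote positive absolute constants, and $c,C$ may change between statements.

## 2 Triple Momentum in an Unknown Metric

### 2.1 The Upper Bound

Let $H=\nabla^2f(x_0)$ and $v_0=x_0$. Consider GM2 in the metric $H$, with the TM parameters for condition number $\kappa^2$:
$$
\left\{\begin{aligned}
x_{k+1}-x_k&=-\tfrac1\kappa H^{-1}\nabla f(x_k)-\tfrac{2}{\kappa-1}(x_{k+1}-v_k),\\
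v_{k+1}-v_k&=-H^{-1}\nabla f(x_{k+1})-\tfrac1\kappa(v_k-x_{k+1}).
\end{aligned}\right.\tag{H-TM}
$$

**Theorem 1.** *Let $\kappa>1$ and $f\in\mathcal S_\kappa$. The point $v_{N-1}$ is computed from $N$ queries and has relative error at most $\frac32\kappa^2(1-1/\kappa)^{2N-2}$.*

*Proof.* Choose coordinates with $H=I$, $x^*=0$ and $f^*=0$. Then $\tilde f=f-|x|^2/(2\kappa)$ is convex and $\ell$-smooth, where $\ell=\kappa-1/\kappa$. Put
$$\rho=1-1/\kappa,\qquad u_k=\nabla\tilde f(x_k),\qquad w_k=x_k-u_k/\ell,\qquad e_k=\tilde f(x_k)-|u_k|^2/(2\ell)\ge0.$$
The iteration reads $x_{k+1}=\rho^2w_k+2\rho v_k/\ell$ and $v_{k+1}=\rho v_k-u_{k+1}$. Cocoercivity of $\nabla\tilde f$, applied between $x_{k+1}$ and each of $x_k$ and $0$, gives
$$e_{k+1}\le e_k+\langle u_{k+1},w_{k+1}-w_k\rangle,\qquad e_{k+1}\le\langle u_{k+1},w_{k+1}\rangle.$$
Adding these with weights $\rho^2$ and $1-\rho^2$ yields
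$$\ell(e_{k+1}-\rho^2e_k)\le\langle u_{k+1},2\rho v_k-u_{k+1}\rangle=\rho^2|v_k|^2-|v_{k+1}|^2.$$
So the Lyapunov function $\varepsilon(k)=\ell e_k+|v_k|^2$ satisfies $\varepsilon(k+1)\le\rho^2\varepsilon(k)$. Finally, $\varepsilon(0)\le3\kappa f(x_0)$ and $f(v_k)\le\kappa|v_k|^2/2$. ∎

**Remark 1.** Theorem 1 is the known analysis of TM (Van Scoy et al., 2018; Taylor and Drori, 2023), written in the variables of GM2 and combined with a frozen Hessian. The new statement is that this method is asymptotically optimal.

### 2.2 The Lower Bound

**Theorem 2.** *Let $\kappa>1$, $N\ge1$, and*
$$\rho_\kappa=\max\Big\{\frac{\kappa-1}{\kappa+1},\ 1-\frac1\kappa-\frac{C}{\kappa^{4/3}}\Big\}.$$
*(a) For every deterministic method with $N$ queries in dimension $d\ge2N+2$, some $C^\infty$ function in $\mathcal E_\kappa$ forces relative error at least $\frac12\kappa^{-3}\rho_\kappa^{2N}$.*

*(b) The same bound holds for the expected relative error of every randomized method, once $d$ is large enough in terms of $N$ and $\kappa$.*

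We build a function that exposes one new coordinate per query and looks isotropic on all the others. Its Hessian has to pass from the identity to a coupled matrix while staying between $A$ and $\kappa A$. The following definition collects what is needed.

A *$\kappa'$-chain with decay $\rho$* consists of $n\times n$ symmetric matrices $A\succ0$, $S$ and $H_1,\dots,H_n$, a number $\lambda>0$, a vector $t^*$, and a convex $C^1$ function $\Gamma$ minimized at $t^*$, with four properties.

- **(C1)** $A\preceq\lambda I\preceq\kappa'A$ and $A\preceq H_k\preceq\kappa'A-S$ for all $k$. The function $\frac12S[t]-\Gamma(t)$ is convex.
- **(C2)** $H_k[t]-\lambda\sum_{i>k}t_i^2$ depends only on $t_1,\dots,t_k$, and $(H_k-H_{k+1})[t]$ depends only on $t_k,t_{k+1}$.
- **(C3)** There is $\sigma>0$ such that, whenever $|t_i|<\sigma$ for all $i\ge k$, we have $\partial_i\Gamma(t)=(H_nt^*)_i$ for all $i>k$.
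- **(C4)** $t_n^*=1$ and $0\le t_i^*\le\rho^{i-n}$ for all $i$.

**Proposition 1.** *Suppose a $\kappa'$-chain with decay $\rho$ exists, where $n=N+1$, $\kappa'<\kappa$ and $0<\rho\le1-1/\kappa$. Then both parts of Theorem 2 hold with the bound $\frac34\kappa^{-3}\rho^{2N}$.*

The proof is in Appendix A.2.

*Proof of Theorem 2.* We construct two chains.

*A quadratic chain.* Fix $1<\kappa'<\kappa$. For $1\le j<n$, let $\Delta_j=(t_j-t_{j+1})^2/4$ and $\Sigma_j=(t_j+t_{j+1})^2/4$. Take $\Gamma=0$, $S=0$, $\lambda=1$, and
$$
\begin{aligned}
A[t]&=\sum_j(\Delta_j+\Sigma_j/\kappa')+\tfrac12(t_1^2+t_n^2),\\
H_k[t]&=\sum_{j<k}(\kappa'\Delta_j+\Sigma_j/\kappa')+\sum_{j\ge k}(\Delta_j+\Sigma_j)+\tfrac12(t_1^2+t_n^2).
\end{aligned}
$$
Each term of $A$ appears in $H_k$ multiplied by $1$ or $\kappa'$. Also $\Delta_j+\Sigma_j=(t_j^2+t_{j+1}^2)/2$, so $H_1=I$. This gives (C1) and (C2).

Let $\rho=(\kappa'-1)/(\kappa'+1)$ and $t_i^*=\rho^{i-n}$. The off-diagonal entries of the tridiagonal matrix $H_n$ equal $-(\kappa'-1/\kappa')/4$. Its interior diagonal entries equal $(\kappa'+1/\kappa')/2$, and its last one equals $(\kappa'+1)^2/(4\kappa')$. Substitution gives $(H_nt^*)_i=0$ for $i\ge2$, which is (C3). Taking $\kappa'$ close to $\kappa$ proves the theorem with $(\kappa-1)/(\kappa+1)$ in place of $\rho_\kappa$.

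*A non-quadratic chain.* By enlarging $C$, we may assume that $\kappa$ is large. Set
$$\kappa'=\kappa-1,\qquad K=\kappa^{1/3},\qquad a=\frac1{\kappa'-1},\qquad b=\kappa'-10K^2,\qquad\lambda=1+a=\kappa'a.$$
Let $(Dt)_j=t_{j-1}-t_j$ for $1\le j\le n$, with $t_0=0$. Define $\Pi=D^\top(DD^\top+I/K)^{-1}D$, so that
$$\Pi[t]=\min_y\big\{|t-y|^2+K|Dy|^2\big\}.\tag{1}$$
Take $A=aI+\Pi$, $S=b\Pi$, $H_n=aI+KD^\top D$, and, for $k<n$,
$$H_k[t]=a|t|^2+K\sum_{j\le k}(Dt)_j^2+Kt_k^2+\sum_{i>k}t_i^2.$$
Property (C2) is immediate, and $A\preceq\lambda I\preceq\kappa'A$ because $0\preceq\Pi\preceq I$. Choosing $y=(t_1,\dots,t_k,0,\dots,0)$ in (1) shows $A\preceq H_k$.

For the upper bound, write $t_k^2=\sum_{j\le k}(t_j-t_{j-1})(t_j+t_{j-1})$. The Cauchy–Schwarz inequality gives $Kt_k^2\le K^2|Dt|^2+\sum_{i\le k}t_i^2$. Since $D^\top D\preceq5\Pi$,
$$H_k\preceq(1+a)I+10K^2\Pi=\kappa'A-S.$$

Let $\gamma=(1+1/K)/b$. Starting from $t_n^*=1$, define for $j=n,\dots,2$
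$$T_j=a\sum_{i\ge j}t_i^*,\qquad e_j=\gamma(T_j+at_j^*),\qquad t^*_{j-1}=t^*_j+e_j,\qquad\bar\tau_j=T_j-Ke_j.$$
The $e_j$ decrease with $j$, and $\bar\tau_j\ge(1-2K\gamma)T_j>0$. Put $\bar\tau_1=0$, and let $T$, $e$, $\tau$ and $\bar\tau$ vanish at index $n+1$. Define
$$\Gamma(t)=\max_{0\le\tau\le\bar\tau}\Big\{\langle\tau,D(t^*-t)\rangle-\frac1{2b}\big(|D^\top\tau|^2+|\tau|^2/K\big)\Big\}.\tag{2}$$
This function is convex, $C^1$, nonnegative and zero at $t^*$. Completing the square shows that $\frac12S[t-t^*]-\Gamma(t)$ is a squared distance from an affine image of $t$ to a box. It is therefore convex, which completes (C1).

For (C3), suppose $|t_i|<\sigma$ for $i\ge k$, and let $\tau$ be the maximizer in (2). We claim that $\tau_j=\bar\tau_j$ for all $j>k$. Otherwise, take the largest $j>k$ with $\tau_j<\bar\tau_j$. The derivative of the objective in $\tau_j$ is at least
$$e_j-2\sigma-\tfrac1b\big(2\bar\tau_j-\bar\tau_{j+1}+\bar\tau_j/K\big).$$
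We have
$$2\bar\tau_j-\bar\tau_{j+1}=T_j+at_j^*-K(2e_j-e_{j+1})\le T_j+at_j^*,\qquad\bar\tau_j<T_j+at_j^*.$$
So the bracket is strictly less than $be_j$. For small $\sigma$ the derivative is positive, which contradicts optimality. Hence, for $i>k$,
$$\partial_i\Gamma(t)=\bar\tau_i-\bar\tau_{i+1}=at_i^*+K(e_{i+1}-e_i)=(H_nt^*)_i.$$

For (C4), let $\nu=a+\sqrt{a/\gamma}$. We show $T_j\le\nu t_j^*$ by backward induction, starting from $T_n=a$. Since $t_{j-1}^*\ge t_j^*+\gamma T_j$,
$$\frac{T_{j-1}}{t^*_{j-1}}\le a+\frac{\nu}{1+\gamma\nu}\le\nu,$$
where the last step uses $\gamma\nu(\nu-a)\ge a$. Therefore
$$t_{j-1}^*/t_j^*\le1+\sqrt{a\gamma}+2a\gamma=1+\kappa^{-1}+O(\kappa^{-4/3}).$$
Thus (C4) holds with $\rho=1-\kappa^{-1}-C\kappa^{-4/3}$, and Proposition 1 applies. ∎

**Remark 2.** The first chain is built on the classical tridiagonal example (Nesterov, 2004). The term (2) is modelled on the worst-case function of Drori and Taylor (2022). The penalty $|\tau|^2/K$ confines its curvature to oscillating directions, at little cost in the rate. This is what allows a function that is as hard as condition number $\kappa^2$ to fit between $A$ and $\kappa A$.

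### 2.3 Implications

The first corollary follows by taking logarithms in Theorems 1 and 2.

**Corollary 1.** *On either $\mathcal E_\kappa$ or $\mathcal S_\kappa$, the least number of queries that guarantees expected relative error $\epsilon$ in every dimension is*
$$(1+o(1))\,\frac\kappa2\log\frac1\epsilon\qquad\text{as }\kappa\to\infty\text{ and }\frac{\log(1/\epsilon)}{\log\kappa}\to\infty.$$
*For each fixed $\kappa>1$, (H-TM) is optimal within a factor $2+o(1)$ as $\epsilon\to0$.*

Call a deterministic method *affine invariant* if its output commutes with invertible affine changes of variables.

**Corollary 2.** *Let $\kappa=L/\mu>1$ and $d\ge2N+2$. Every affine-invariant method with $N$ queries has relative error at least $\frac12\kappa^{-3}\rho_\kappa^{2N}$ on some $f\in\mathcal F_{\mu,L}$.*

*Proof.* If $f\in\mathcal E_\kappa$ with matrix $A$, then $y\mapsto f(\sqrt\mu A^{-1/2}y)$ lies in $\mathcal F_{\mu,L}$. The method has the same relative error on both functions, so Theorem 2(a) applies. ∎

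**Remark 3.** Even on the standard Euclidean class, the dimension-free price of affine invariance is thus a factor $(1+o(1))\sqrt\kappa$ relative to TM. This holds for methods of every order.

## 3 Learning the Metric in Fixed Dimension

In a fixed dimension, a method can eventually learn enough about $A$. Throughout this section, $m=\lceil\log_2(1/\epsilon)\rceil$ and
$$\Phi=\min\Big\{\kappa m,\ \sqrt{\kappa m\,(m+d\log\kappa)}\Big\}.$$

### 3.1 An Affine-Invariant Accelerated Method

Set
$$\Lambda=2+\frac{d\log\kappa}{m},\qquad a_k=\frac k{32},\qquad\omega_k=a_1+\dots+a_k.$$
Let $n$ be the least integer with $\omega_n\ge32\kappa\Lambda$. The method starts with $P=\nabla^2f(x_0)$ and runs $2m$ epochs. Each epoch starts from the current point, again called $x_0$, and performs the following two steps for $k=1,\dots,n$.

1. Compute
$$v=x_0-P^{-1}\sum_{i<k}a_ig_i,\qquad y=\frac{\omega_{k-1}x_{k-1}+a_kv}{\omega_k},\qquad g=\nabla f(y),\qquad s=-\frac{P^{-1}g}{16}.$$
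2. If $f(y+s)\le f(y)-P^{-1}[g]/32$, *accept* and set $x_k=y+s$, $y_k=y$, $g_k=g$. Otherwise *reject*: put $z=\nabla f(y+s)-g$, replace $P$ by $P+zz^\top/\langle z,s\rangle$, and repeat step 1.

At the end of the epoch, let $\bar g=\omega_n^{-1}\sum_ia_ig_i$. If $\bar g=0$, stop and return $x_n$. Otherwise update
$$P\leftarrow P-\frac{\bar g\bar g^\top}{2P^{-1}[\bar g]}\tag{3}$$
and continue from $x_n$. Every operation is affine invariant.

**Theorem 3.** *Let $\kappa\ge2$, $\epsilon\le1/\kappa$ and $f\in\mathcal E_\kappa$. The method reaches relative error $\epsilon$ with one Hessian and*
$$O\Big(d\log\kappa+\sqrt{\kappa m(m+d\log\kappa)}\Big)$$
*evaluations of $f$ and $\nabla f$. The better of this method and (H-TM) needs $O(\Phi)$ queries.*

*Proof.* Let $B=\kappa A$. We use the potential
$$V(P)=\operatorname{tr}(B^{-1}P)-\log\det(B^{-1}P)-d\ge0.$$
Initially the eigenvalues of $B^{-1}P$ lie in $[1/\kappa,1]$, so $V\le d\log\kappa$.

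*Rejections.* At a rejection, convexity gives $\langle z,s\rangle\ge f(y+s)-f(y)-\langle g,s\rangle>8P[s]$. Since $\nabla^2f\preceq B$, we also have $B^{-1}[z]\le\langle z,s\rangle$. The trace term therefore grows by at most $1$. The determinant is multiplied by
$$1+\frac{P^{-1}[z]}{\langle z,s\rangle}\ge1+\frac{\langle z,s\rangle}{P[s]}>9.$$
So $V$ drops by at least $1$.

*Accepted steps.* Let $l_i(u)=f(y_i)+\langle g_i,u-y_i\rangle$. We claim that
$$\omega_kf(x_k)\le\min_u\Big\{\tfrac12P[u-x_0]+\sum_{i\le k}a_il_i(u)\Big\}.\tag{4}$$
Increasing $P$ preserves (4). At an accepted step, $v$ minimizes the right-hand side for $k-1$. By induction, the new minimum is at least
$$\omega_{k-1}f(x_{k-1})+a_kl_k(v)-\tfrac{a_k^2}2P^{-1}[g]\ \ge\ \omega_kf(y)-\tfrac{a_k^2}2P^{-1}[g]\ \ge\ \omega_kf(x_k).$$
Here we used $f(x_{k-1})\ge l_k(x_{k-1})$ and $a_k^2\le\omega_k/16$.

*End of an epoch.* Let $\bar l=\omega_n^{-1}\sum_ia_il_i\le f$ and $\Delta=f(x_0)-f^*$. Inequality (4) reads
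$$f(x_n)\le\bar l(x_0)-\tfrac{\omega_n}2P^{-1}[\bar g].$$
It follows that
$$f(x_n)\le f(x_0),\qquad P^{-1}[\bar g]\le2\Delta/\omega_n,\qquad\langle\bar g,x_0-x^*\rangle\ge f(x_n)-f^*.$$
In particular, $x_n$ is optimal if $\bar g=0$.

The update (3) halves $\det P$ and lowers the trace term by $B^{-1}[\bar g]/(2P^{-1}[\bar g])$. Call the epoch *bad* if $f(x_n)-f^*>\Delta/2$. Since $B[x_0-x^*]\le2\kappa\Delta$, a bad epoch has $B^{-1}[\bar g]\ge\Delta/(8\kappa)$. The trace term then drops by at least $\omega_n/(32\kappa)\ge\Lambda$.

*Counting.* Because $V\ge0$ at all times,
$$\#\{\text{rejections}\}+\Lambda\cdot\#\{\text{bad epochs}\}\le d\log\kappa+2m=\Lambda m.$$
At least $m$ epochs therefore halve the gap. The number of queries is $O(mn+\Lambda m)$ with $n=O(\sqrt{\kappa\Lambda})$, which is the stated bound.

By Theorem 1, (H-TM) needs $O(\kappa m)$ queries. If $\kappa m\le d\log\kappa$, this is $O(\Phi)$. Otherwise the term $d\log\kappa$ is dominated by the square root. ∎

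**Remark 4.** Inequality (4) is Nesterov's (2005) estimate-sequence invariant, and $V$ is the potential of Byrd and Nocedal (1989). Related methods learn a preconditioner for gradient descent (Kunstner et al., 2023; Gao et al., 2025), or a Hessian model inside an accelerated scheme (Jiang and Mokhtari, 2023). The key step here is (3). A slow epoch certifies that $P$ is too large along its average gradient, and the strength of the certificate grows quadratically with the length of the epoch.

### 3.2 A Matching Lower Bound

**Theorem 4.** *Let $\kappa\ge\kappa_0$, $d\ge\kappa^2$ and $\epsilon\le\kappa^{-C}$. Every deterministic method that guarantees relative error $\epsilon$ on $\mathcal E_\kappa$ in dimension $d$ needs at least $c\,\Phi/\log\kappa$ queries.*

This bound can far exceed $d$, so the hard function must reuse dimensions. We nest $J$ copies of a quadratic chain of length $n$ at decreasing scales, each in a random subspace. One copy has about $n$ directions of high curvature, but its inverse Hessian has trace only about $n^2/\kappa$. We show that a single matrix $A$ serves all the copies as long as these traces sum to at most $d$. The method then needs $Jn\approx\sqrt{\kappa Jd}$ queries. The complete proof is in Appendix A.3.

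**Remark 5.** The middle regime, with error about $\exp(-N^2/(\kappa d))$, has the same form as the local superlinear rate of greedy quasi-Newton methods (Rodomanov and Nesterov, 2021). Here it is global and needs no Lipschitz condition on the Hessian.

**Table 1.** Query complexity, under the conditions of the results cited.

| Setting | Earlier bounds | This work |
|---|---|---|
| Euclidean metric given, any $d$, deterministic first-order | $(1+o(1))\frac{\sqrt\kappa}2\log\frac1\epsilon$ | – |
| $\mathcal E_\kappa$ or $\mathcal S_\kappa$, any $d$ | between $\sqrt\kappa$ and $\kappa$, up to logarithms | $(1+o(1))\frac\kappa2\log\frac1\epsilon$ (Corollary 1) |
| $\mathcal E_\kappa$, fixed $d\ge\kappa^2$, deterministic | upper bound as in the row above | between $c\Phi/\log\kappa$ and $C\Phi$ (Theorems 3, 4) |

## 4 Conclusion and Future Directions

When the metric is unknown and the dimension is unrestricted, one Hessian followed by triple momentum is asymptotically optimal among all methods with a local oracle. In dimension $d\ge\kappa^2$, deterministic methods can learn an unknown Euclidean metric, but they need about $d\sqrt\kappa$ queries to reach the accelerated rate.

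We have not determined the exact dimension-free rate for a fixed $\kappa$. It lies between $\rho_\kappa$ and $1-1/\kappa$. Theorem 4 leaves a factor $\log\kappa$, and it does not cover randomized methods or $d<\kappa^2$. Finally, our hard functions have very large third derivatives relative to their scale. It would be interesting to know how much regularity of the Hessian is needed to remove the price of affine invariance.

## A Appendix: Proofs

Resisting oracles and nested hard instances go back to Nemirovski and Yudin (1983). Flattening a chain near zero to hide it from higher-order and randomized methods follows Woodworth and Srebro (2016), Arjevani and Shamir (2017) and Carmon et al. (2020a). Our task is to do this while keeping every Hessian between $A$ and $\kappa A$. Throughout, $x_0=0$.

### A.1 Two Cutoff Lemmas

For $\eta>0$, fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$, vanishes on $[W,\infty)$ for some $W=W(\eta)$, and satisfies
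$$|s\chi'(s)|\le\eta,\qquad|s^2\chi''(s)|\le\eta.$$
A smooth step function of $(\log s)/\log W$ has these properties when $W$ is large. Note that the rescaling $\psi\mapsto\delta^2\psi(\cdot/\delta)$ does not change the set of Hessians of $\psi$.

**Lemma 1.** *Let $w,\psi$ be $C^2$ and $\beta\ge1$. Suppose that wherever $w\ge1$,*
$$|\nabla w|^2,\ |\nabla\psi|^2,\ |\psi|\le\beta w\qquad\text{and}\qquad\|\nabla^2w\|\le\beta.$$
*Then $\|\nabla^2(\chi(w)\psi)-\chi(w)\nabla^2\psi\|\le4\beta^2\eta$ everywhere.*

*Proof.* The difference equals
$$\chi'(w)\big(\nabla w\nabla\psi^\top+\nabla\psi\nabla w^\top+\psi\nabla^2w\big)+\chi''(w)\,\psi\,\nabla w\nabla w^\top.$$
Each of the four terms has norm at most $\beta^2\eta$. ∎

**Lemma 2.** *Let $M_0,M_1\succ0$ satisfy $\beta^{-1}M_0\preceq M_1\preceq\beta M_0$ with $\beta\ge2$. There is a smooth function $q(x)=Q(M_0[x],M_1[x])$, with $Q$ depending only on $\beta$, such that:*

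- *$q=\frac12M_0[x]$ when $M_0[x]\le1$, and $q=\frac12M_1[x]$ when $M_0[x]\ge\beta^C$;*
- *at every point, $\frac12M\preceq\nabla^2q\preceq2M$ for some $M$ on the segment $[M_0,M_1]$.*

*Proof.* Choose matrices $N_0=M_0,\dots,N_p=M_1$ on the segment, with $p=O(\log\beta)$ and consecutive ones within a factor $2$. The interpolation weights $2^{-i}$ and $1-2^{-i}$ for $1\le i\le\lceil\log_2\beta\rceil$, together with $0$ and $1$, achieve this. Let $\eta$ be a small absolute constant, put $\Theta=4W$, and set
$$q(x)=\tfrac12N_p[x]+\tfrac12\sum_{i<p}\chi\big(N_i[x]/\Theta^i\big)\,(N_i-N_{i+1})[x].$$
This has the required values for small and large $x$. On the zone $\Theta^i\le N_i[x]\le W\Theta^i$, all earlier cutoffs are locally $0$ and all later ones are locally $1$. There, Lemma 1 in the norm of $N_i$ shows that $\nabla^2q$ is within $\frac14N_i$ of a convex combination of $N_i$ and $N_{i+1}$. Off these zones, $q$ locally equals some $\frac12N_i[x]$. ∎

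### A.2 Proof of Proposition 1

*Step 1: a smooth chain with an isotropic tail.* Let $\vartheta$ be smooth and even, with $\vartheta=0$ on $[-1,1]$, $0\le\vartheta''\le2$ everywhere, and $\vartheta''=2$ outside $[-2,2]$. Then $\vartheta'^2\le4\vartheta$ and $u^2\le2\vartheta(u)+8$. Define
$$w_k(t)=\sum_{i\ge k}\vartheta(t_i),\qquad\chi_k=\chi(w_k),\qquad r(t)=\tfrac12\sum_{k<n}\chi_k(t)\,(H_k-H_{k+1})[t].$$
Where $w_k\ge1$ we have $t_k^2+t_{k+1}^2\le18w_k$. By (C2), Lemma 1 applies to each summand with $\beta$ independent of $\eta$. Setting $\chi_0=0$ and $\chi_n=1$, we obtain
$$H_n+\nabla^2r=\sum_{k=1}^n(\chi_k-\chi_{k-1})H_k+O(\eta),$$
where the implied constant depends only on the chain. The sum is a convex combination, because $w_k$ decreases with $k$. Moreover, $\nabla r$ is bounded, since $t_k,\dots,t_n$ are bounded on the support of $\chi_k$.

For $\delta<\sigma/2$, let $\Gamma_\delta$ be the convolution of $\Gamma$ with a smooth probability density supported in the ball of radius $\delta$. Put
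$$\phi(t)=\tfrac12H_n[t-t^*]+\delta^2r(t/\delta)+\Gamma_\delta(t).$$
By (C1), $(1-O(\eta))A\preceq\nabla^2\phi\preceq(\kappa'+O(\eta))A$. Fix $\eta$ so that the ratio of these bounds is below $\kappa$. Since $\nabla\phi(t^*)=O(\delta)$, the minimizer $t^\circ$ of $\phi$ tends to $t^*$ as $\delta\to0$.

Now suppose that $|t_i|<\delta$ for all $i\ge k$. Then $\chi_j(t/\delta)=1$ for $j\ge k$, and the summands with $j<k$ depend only on $t_1,\dots,t_k$. So $\frac12H_n[t]+\delta^2r(t/\delta)$ equals $\frac12H_k[t]$ plus a function of $t_1,\dots,t_k$. By (C2) and (C3), $\partial_i\phi(t)=\lambda t_i$ for $i>k$. Hence $\psi=\phi-\frac\lambda2|t|^2$ satisfies
$$\psi(t)=\psi_k(t):=\psi(t_1,\dots,t_k,0,\dots,0)\qquad\text{whenever }|t_i|<\delta\text{ for all }i\ge k.\tag{5}$$

*Step 2: embedding.* For $U=(u_1,\dots,u_n)\in\mathbb R^{d\times n}$ with orthonormal columns, define
$$f_U(x)=\tfrac\lambda2|x|^2+\chi(|x|^2/R^2)\,\psi(U^\top x),\qquad R=|t^\circ|+1,$$
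using a new cutoff $\chi$. Since $\psi$ has a bounded Hessian, Lemma 1 applies with constants independent of $d$ and $U$. So $\nabla^2f_U$ is as close as we wish to the segment between $\lambda I$ and $U\nabla^2\phi\,U^\top+\lambda(I-UU^\top)$.

Therefore $f_U\in\mathcal E_\kappa$, with a matrix proportional to $UAU^\top+\lambda(I-UU^\top)$. By (C1), this matrix has condition number at most $\kappa$. The minimizer is $x^*=Ut^\circ$, so every $x$ has relative error at least
$$\frac{|x-x^*|^2}{\kappa^2|x^*|^2}.\tag{6}$$

Call $x$ *$k$-blind* if $|\langle u_i,x\rangle|<\delta$ for all $i\ge k$, or if $|x|>R\sqrt W$. Let $f^k$ be $f_U$ with $\psi$ replaced by $\psi_k$. This function depends only on $u_1,\dots,u_k$. By (5), it agrees with $f_U$ near every $k$-blind point.

By (C4), $t_n^*=1$ and $|t^*|^2\le\rho^{-2N}/(1-\rho^2)\le\kappa\rho^{-2N}$. For small $\delta$, (6) shows that every $n$-blind point has relative error at least $\frac9{10}\kappa^{-3}\rho^{2N}$.

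*Step 3: choosing $U$.* Simulate the method by answering its $k$-th query with the germ of $f^k$. Denote the queries by $x_1,\dots,x_N$ and the output by $x_n$. Each $x_k$ depends only on $u_1,\dots,u_{k-1}$ and the random seed. If $x_k$ is $k$-blind for every $k$, the simulation is the true run on $f_U$.

For (a), choose $u_k$ orthogonal to $x_1,\dots,x_k$ and $u_1,\dots,u_{k-1}$. This is possible because $d\ge2n$.

For (b), draw $U$ uniformly. Given the seed and $u_1,\dots,u_{k-1}$, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality and a union bound, the probability that some $x_k$ is not $k$-blind is at most $n^2R^2W/(\delta^2(d-n))$. For large $d$ this is below $1/6$. The expected relative error is then at least $\frac34\kappa^{-3}\rho^{2N}$ on average over $U$, and hence for some fixed $U$. ∎

### A.3 Proof of Theorem 4

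Fix an integer $J\ge1$ and set
$$b=\frac\kappa{2500},\qquad n=\Big\lfloor\min\big\{b,\ \sqrt{b\max(1,d/J)}\big\}\Big\rfloor,\qquad\Lambda=\frac{n^2}b\le b.$$
We show that fewer than $Jn$ queries leave relative error at least $\kappa^{-CJ}$. By padding, we may assume that the method produces exactly $Jn$ points, the last being its output. We split these points into $J$ consecutive phases of $n$ points.

Let $G=bD^\top D$, with $D$ as in Section 2.2, and let $\mathbf 1$ be the all-ones vector. Then $G$ is tridiagonal, $G\mathbf 1=(b,0,\dots,0)^\top$, and $(G^{-1})_{ij}=\min(i,j)/b$. Thus
$$\|G\|\le4b,\qquad\|G^{-1}\|\le\operatorname{tr}G^{-1}\le\Lambda.$$
For $U$ with orthonormal columns, put $M_U=UGU^\top+I-UU^\top$. Its eigenvalues lie in $[1/b,4b]$.

*Step 1: one phase.* Start from
$$\tfrac12M_U[x-U\mathbf 1]=\tfrac12M_U[x]+\big(b/2-b\langle u_1,x\rangle\big)$$
and make three changes in disjoint regions.

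1. Inside the ball $|x-U\mathbf 1|<1/2$, use a rescaled copy of Lemma 2 to pass from $I$ at the centre to $M_U$.
2. Multiply the affine term by $\chi(|x|^2/\kappa^6)$, with $\eta=1$. This changes the Hessian by $O(b/\kappa^3)\le1/(2b)$.
3. Beyond the support of this cutoff, use a rescaled copy of Lemma 2 to pass from $M_U$ to $I$.

For a suitable $R=\kappa^C$, the resulting smooth function $f_U$ has three properties.

- **(P1)** It equals $\frac12|x|^2$ for $|x|\ge R$, and $\frac12|x-U\mathbf 1|^2$ for $|x-U\mathbf 1|\le1/R$.
- **(P2)** Each of its Hessians is within a factor $2$ of a matrix on the segment $[I,M_U]$.
- **(P3)** For $|x-U\mathbf 1|>1/2$, it is a fixed function of $|x|^2$, $M_U[x]$ and $\langle u_1,x\rangle$.

*Step 2: nesting.* Given $U_1,\dots,U_J$, let $\delta_q=R^{-2(q-1)}$, $z_1=0$ and $z_{q+1}=z_q+\delta_qU_q\mathbf 1$. Define
$$F(x)=\tfrac12|x|^2+\sum_{q=1}^J\delta_q^2\,\big(f_{U_q}-\tfrac12|\cdot|^2\big)\Big(\frac{x-z_q}{\delta_q}\Big).$$
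The $q$-th summand is supported in the ball $|x-z_q|\le R\delta_q$, and these balls are nested. By (P1) and induction, the preceding terms add up to $\frac12|x-z_q|^2$ on the $q$-th ball. So every Hessian of $F$ is a Hessian of some $f_{U_q}$, and the minimizer is $x^*=z_{J+1}$.

*Step 3: the oracle.* We answer a query at $x$ with the germ of
$$p_x(u)=F(x)+\langle\nabla F(x),u-x\rangle+\tfrac12|u-x|^2.$$
Write the points of phase $q$ as $z_q+\delta_qy_k$ for $k=1,\dots,n$. On receiving the $k$-th point, we choose the column $u_k$ of $U_q$ orthogonal to $y_1,\dots,y_k$ and $u_1,\dots,u_{k-1}$.

Then $y_k$ is orthogonal to $u_k,\dots,u_n$, so $|y_k-U_q\mathbf 1|\ge1$. All later summands of $F$ therefore vanish near the query. Since $G$ is tridiagonal, $M_{U_q}y_k$ is determined by $u_1,\dots,u_k$. By (P3), each answer depends only on columns that have already been chosen. The output lies at distance at least $\delta_J$ from $x^*$.

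*Step 4: one metric for all phases.* We show that the columns can be chosen so that some $A\succ0$ satisfies
$$A\preceq I\preceq411bA,\qquad A\preceq M_{U_q}\preceq411bA\quad\text{for all }q.\tag{7}$$
If $J\ge d$, then $\Lambda\le1$ and $A=I$ works. Suppose that $J<d$. Then $J\Lambda\le d$ and $n\Lambda\le b^2\le d$. Put
$$Z_q=\sum_{p\le q}U_pG^{-1}U_p^\top,\qquad A=(I+Z_J)^{-1}.$$
The lower bounds in (7) hold because $I\preceq A^{-1}$ and $M_{U_q}^{-1}\preceq A^{-1}$.

Since $\operatorname{tr}Z_{q-1}\le d$, at most $d/4$ eigenvalues of $Z_{q-1}$ exceed $4$. In phase $q$, we also require each column to be orthogonal to the corresponding eigenvectors. The admissible subspace has dimension at least $3d/4-2n\ge d/2$, and we draw the column uniformly from its unit sphere.

This gives $U_q^\top Z_{q-1}U_q\preceq4I$. The new summand of $Z_q$ acts within the invariant subspace on which $Z_{q-1}\preceq4I$. By induction, $\|Z_q\|\le4+\Lambda$, and therefore
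$$I\preceq(5+b)A.\tag{8}$$

It remains to control the later phases. Fix a unit vector $w\in\mathbb R^n$, let $v=U_qw$, and take $p>q$. A vector $u$ that is uniform on the unit sphere of a subspace of dimension at least $d/2$ satisfies $\mathbb E e^{\theta\langle u,v\rangle}\le e^{\theta^2/d}$. We apply this to the columns of $U_p$ in turn. Conditionally on the earlier phases, $\xi=U_p^\top v$ then satisfies
$$\mathbb E\,e^{\langle h,\xi\rangle}\le e^{|h|^2/d}\qquad\text{for all }h\in\mathbb R^n.$$
Let $s=d/(8\Lambda)\ge\max(J,n)/8$. Substitute $h=\sqrt{2s}\,G^{-1/2}\zeta$ and average over a standard Gaussian vector $\zeta$. This gives
$$\mathbb E\,e^{sG^{-1}[\xi]}\le\det\big(I-G^{-1}/(2\Lambda)\big)^{-1/2}\le\sqrt2.$$
Iterating over $p$ and applying Markov's inequality,
$$\mathbb P\big((Z_J-Z_q)[v]>48\big)\le e^{J-48s}.$$

Take a union bound over $q$ and over a $1/4$-net of at most $9^n$ unit vectors $w$. The total failure probability is at most $J9^ne^{J-6\max(J,n)}<1$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So for some outcome, $U_q^\top(Z_J-Z_q)U_q\preceq96I$ for all $q$.

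Fix that outcome. Then $U_q^\top A^{-1}U_q\preceq G^{-1}+101I$, and hence
$$\|G^{1/2}U_q^\top A^{-1}U_qG^{1/2}\|\le1+404b.$$
Equivalently, $U_qGU_q^\top\preceq(1+404b)A$. Adding (8) proves (7).

*Step 5: matching the answers.* By (P2) and (7), $\frac12A\preceq\nabla^2F\preceq822bA$. Summing over the distinct query points $x$, define
$$f(u)=F(u)+\sum_x\chi\big(|u-x|^2/r^2\big)\big(p_x(u)-F(u)\big).$$
Each $p_x-F$ has a bounded Hessian and vanishes at $x$ together with its gradient. After rescaling, Lemma 1 applies with constants independent of $r$. Choose $\eta$ small, and then $r$ so small that the supports are disjoint and avoid $x^*$.

The Hessian of $f$ is then as close as we wish to the segment $[\nabla^2F,I]$, so $\frac13A\preceq\nabla^2f\preceq823bA$. Since $2469b\le\kappa$, we have $f\in\mathcal E_\kappa$. Its minimizer is $x^*$, and its germs at the query points are exactly the answers given.

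By (7), $A$ has condition number at most $\kappa$, so (6) applies. Since $|x^*|\le R$, the relative error of the output is at least
$$\frac{\delta_J^2}{\kappa^2R^2}\ge\kappa^{-CJ}.$$

Finally, let $J$ be the largest integer with $\kappa^{-CJ}>\epsilon$. Under the assumption on $\epsilon$, we have $J\ge1$ and $J\ge cm/\log\kappa$. The method needs at least
$$Jn\ge c\min\big\{\kappa J,\ \sqrt{\kappa J(J+d)}\big\}\ge\frac{c\,\Phi}{\log\kappa}$$
queries. ∎
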